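# Dimension-Free Complexity of Lipschitz Equations with Nonsingular ε-Generalized Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a function and its Jacobian are needed to reduce the residual of a Lipschitz continuous equation by a factor $\tau$. We assume that the $\epsilon$-generalized Jacobian on a sufficiently large ball about the starting point has condition number at most $\kappa$. The dimension is unrestricted, $\kappa$ is large, and $\tau$ is small. For square systems, the optimal number is $2^{\Theta(\kappa)}\log(1/\tau)$ for deterministic methods. For randomized methods it is $\kappa^4\log(1/\tau)$, up to a power of $\log\kappa$. If underdetermined systems are also admitted, the randomized complexity is $\Theta(\kappa^4\log(1/\tau))$. The upper bounds need no semismoothness, and the lower bounds hold for infinitely differentiable functions of sufficiently many variables.

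**Key Words.** Lipschitz continuous equations, $\epsilon$-generalized Jacobians, norm reducing methods, random perturbations, oracle complexity.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^m$ is locally Lipschitz continuous and $m\le n$. Our main concern is the square case $m=n$.

Qi and Sun (Ref. 1) proved that the generalized Newton method converges superlinearly near a solution at which $F$ is semismooth and the generalized Jacobian is nonsingular. Xu and Chang (Ref. 2) showed that the iteration matrix may be taken from the $\epsilon$-generalized Jacobian, which is the convex hull of the generalized Jacobians over a ball. They also sketched a norm reducing technique for poor starting points, without a convergence analysis. In their computations, Jacobians were evaluated at randomly perturbed points, since a deterministic choice appeared difficult.

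Nonsingularity of the $\epsilon$-generalized Jacobian is also the hypothesis behind the inverse function theorem of Clarke (Ref. 3). If the ball is large enough in relation to the residual, it guarantees that (1) has a solution. We ask what it costs to compute this solution, and whether random perturbations are needed.

For strongly monotone equations with condition number $\kappa$, the deterministic extragradient method gains a digit in $O(\kappa)$ evaluations (Ref. 4). Without monotonicity, the closest results concern the $\epsilon$-subdifferential of Goldstein (Ref. 5). Zhang et al. (Ref. 6) and Cutkosky, Mehta, and Orabona (Ref. 7) gave dimension-free randomized methods for finding small elements of this set; see also Kong and Lewis (Ref. 8). Applied to $\|F\|$, these methods suggest a cost of order $\kappa^4$ per digit. For that minimization problem, no deterministic dimension-free method exists (Refs. 9 and 10), and lower bounds for randomized methods are given in Refs. 7 and 11. These lower bounds concern scalar objectives or noisy gradients. They do not apply to (1), where the whole Jacobian is observed exactly and every convex combination of Jacobians must be well conditioned.

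We show that the exponent four cannot be improved, even for square systems. We also show that square systems do admit a deterministic dimension-free method, but that its cost is necessarily exponential in $\kappa$. Thus, random perturbations give an exponential saving. The lower bounds are the main contribution; the randomized method is an adaptation of that in Ref. 7.

In Section 2, we describe the model and state the main theorem. Section 3 contains the two methods. In Section 4, we prove the deterministic lower bound and reduce randomized lower bounds to a problem on matrices. That problem is solved in Section 5.

## 2. General Framework

**2.1. Notation.** We use the 2-norm for vectors and the induced norm for matrices. $S(x,\delta)$ is the closed ball with center $x$ and radius $\delta$, and $e_i$ is the $i$th unit vector. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $O(t)$ for a quantity of norm at most $Ct$.

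**2.2. Basics.** Let $\partial F(x)$ be the Clarke generalized Jacobian. Following Ref. 2, set

$$\partial_\epsilon F(x)=\operatorname{conv}\bigcup_{x'\in S(x,\epsilon)}\partial F(x').$$

**Definition 2.1.** Let $\kappa\ge1$, $\epsilon=20\kappa$, and $\Omega=S(0,\epsilon)$. We call $F$ $\kappa$-regular if $\|F(0)\|\le1$ and

$$\|v\|/\kappa\le\|V^Tv\|\le\|v\|,\qquad \forall V\in\partial_\epsilon F(0),\ v\in R^m. \tag{2}$$

This is a normalization. Suppose that $\|F(x_0)\|\le r$, and that the $m$ singular values of every $V\in\partial_{20r/\mu}F(x_0)$ lie in $[\mu,L]$. Then, $F(x_0+rx/L)/r$ is $(L/\mu)$-regular. By upper semicontinuity, this applies to every $x_0$ close to a solution at which $\partial F$ is nonsingular.

The mean value theorem (Proposition 2.6.5, Ref. 3) gives

$$F(x)-F(x')\in\partial_\epsilon F(0)(x-x'),\qquad \forall x,x'\in\Omega. \tag{3}$$

We shall also need a slowly varying cutoff function.

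**Lemma 2.1.** For every $\delta>0$, there exist $\sigma\in(0,\delta)$ and a nondecreasing $C^\infty$ function $\varphi$ on $[0,\infty)$ such that $\varphi=0$ on $[0,\sigma]$, $\varphi=1$ on $[\delta,\infty)$, and $t\varphi'(t)\le\delta$. The Jacobian of $h\mapsto\varphi(\|h\|)h$ differs from $\varphi(\|h\|)I$ by at most $\delta$.

**Proof.** Take $\varphi(t)=\varphi_0(\delta\log(t/\delta))$, where $\varphi_0$ rises smoothly from $0$ to $1$ on $[-2,0]$ with slope at most one. □

**2.3. Main Result.** A *call* at $x\in\Omega$ returns $F(x)$ and some $V\in\partial F(x)$, with $V=\nabla F(x)$ if $F$ is differentiable at $x$. A *method* knows $m,n,\kappa,\tau$, makes calls adaptively, and outputs a point $x\in\Omega$. It may perform arbitrary computations between calls. It succeeds if $\|F(x)\|\le\tau$.

Let $N_{\rm det}$ be the least $N$ such that, in every dimension, some deterministic method with at most $N$ calls succeeds on all square $\kappa$-regular systems. Define $N_{\rm ran}$ in the same way for randomized methods, which must succeed on each system with probability at least $1/2$. Define $N^*_{\rm ran}$ as $N_{\rm ran}$, but with all $m\le n$ admitted.

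**Theorem 2.1.** There exist absolute constants $\kappa_0,\tau_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\tau\le\tau_0$:

(a) $\tfrac14e^{\kappa/16}\log(1/\tau)-1\le N_{\rm det}\le 1+2^{\lceil10\kappa\rceil}\lceil\log_4(1/\tau)\rceil$;

(b) $c\kappa^4(\log\kappa)^{-21}\log(1/\tau)\le N_{\rm ran}\le C\kappa^4\log(1/\tau)$;

(c) $c\kappa^4\log(1/\tau)\le N^*_{\rm ran}\le C\kappa^4\log(1/\tau)$.

The lower bounds hold already for $C^\infty$ functions which satisfy (2) with $\epsilon=\infty$.

The upper bounds are Theorems 3.1 and 3.2. The lower bounds in (a), (b), (c) are Theorems 4.1, 5.2, 5.1, respectively.

## 3. Two Dimension-Free Methods

**3.1. Deterministic Continuation.** Our first method uses a single Jacobian. It is a recursive form of the method of continuity; a related scheme for monotone operators is due to Gaponenko (Ref. 12).

Let $m=n$, let $V$ be the matrix returned at $0$, and set

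$$J=\lceil10\kappa\rceil,\qquad F_j(x)=(1-j/J)Vx+(j/J)F(x),\qquad 0\le j\le J.$$

We define procedures $\mathcal P_j(x,b)$ for the equation $F_j(\cdot)=b$, starting from a point $x$ at which $F$ is known. The procedure $\mathcal P_0(x,b)$ makes a call at $V^{-1}b$ and returns this point. The procedure $\mathcal P_{j+1}(x,b)$ performs the update

$$x\leftarrow\mathcal P_j\bigl(x,\ b+F_j(x)-F_{j+1}(x)\bigr) \tag{4}$$

twice and returns $x$.

**Theorem 3.1.** Let $F$ be square and $\kappa$-regular. Then, the iteration $x_0=0$, $x_{k+1}=\mathcal P_J(x_k,0)$ makes $2^J$ calls per step, all in $\Omega$, and $\|F(x_k)\|\le4^{-k}$.

**Proof.** By (2), (3), and the convexity of $\partial_\epsilon F(0)$,

$$\|F_j(x)-F_j(x')\|\ge\|x-x'\|/\kappa,\qquad \forall x,x'\in\Omega.$$

Moreover, $F_{j+1}-F_j$ has Lipschitz constant at most $2/J$ on $\Omega$.

Let $r=\|F_j(x)-b\|$, and suppose that $S(x,3\kappa r)\subset\Omega$. We claim that $\mathcal P_j(x,b)$ makes its calls in this ball and returns a point with residual at most $r/4$. This is clear for $j=0$.

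Assume the claim for $j$, and let $r=\|F_{j+1}(x)-b\|$. The inner problem in (4) also has initial residual $r$. Hence, (4) moves $x$ by at most $5\kappa r/4$, and the new residual of $F_{j+1}$ is at most

$$r/4+(2/J)(5\kappa r/4)\le r/2.$$

The second update halves the residual again. Its calls lie within distance $5\kappa r/4+3\kappa r/2<3\kappa r$ of the original point. This proves the claim. The theorem follows, since $\sum_{k\ge0}3\kappa4^{-k}=4\kappa$. □

**3.2. Randomized Norm Reduction.** Our second method combines the averaging and the random perturbations of Ref. 2 with the online gradient steps of Ref. 7.

Let $x$ be the current point, with $r=\|F(x)\|>0$. Set

$$\lambda=F(x)/r,\qquad s=\lceil4\kappa^2\rceil,\qquad \eta=r/(2\kappa s),\qquad \delta=r/(32\kappa^2).$$

Starting from $y_0=x$ and $d_1=0$, compute for $t=1,\dots,s$

$$y_t=y_{t-1}+d_t,\qquad g_t=\nabla F(y_{t-1}+\theta_td_t+\xi_t)^T\lambda,\qquad d_{t+1}=\Pi(d_t-\eta g_t/\sqrt s). \tag{5}$$

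Here, $\theta_t$ and $\xi_t$ are independent and uniform on $[0,1]$ and $S(0,\delta)$, and $\Pi$ is the projection onto $S(0,\eta)$. By the Rademacher theorem, $g_t$ exists with probability one. Replace $x$ by $y_s$ if

$$\|F(y_s)\|^2\le(1-1/(16\kappa^2))r^2, \tag{6}$$

and keep $x$ otherwise. This completes one cycle, at a cost of $s+1$ calls.

**Theorem 3.2.** Let $F$ be $\kappa$-regular, with $m\le n$. Let $x_k$ be the point reached from $x_0=0$ after $k$ cycles, the method stopping if the residual vanishes. Then, all calls lie in $\Omega$, and

$$E\|F(x_k)\|^2\le(1-1/(16\kappa^2))^k.$$

In particular, $O(\kappa^4\log(1/\tau))$ calls suffice for $\tau\le1/2$.

**Proof.** An accepted step has length at most $r/(2\kappa)$ and lowers the residual by at least $r/(32\kappa^2)$. Thus, $\|x_k\|\le16\kappa$, and all calls lie in $S(0,17\kappa)$.

Consider one cycle. Since $\|g_t\|\le1$, the usual estimate for projected gradient steps (Ref. 13) gives

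$$\sum_t g_t^T(d_t-d)\le\eta\sqrt s,\qquad \forall d\in S(0,\eta).$$

The mean of the $g_t$ equals $V^T\lambda$ for some $V\in\partial_\epsilon F(0)$, so its norm is at least $1/\kappa$. Taking $d$ of length $\eta$ opposite to this mean, we get

$$\sum_t g_t^Td_t\le\eta\sqrt s-\eta s/\kappa\le-r/(4\kappa^2).$$

Let $F_\delta(y)=EF(y+\xi_1)$. This function is continuously differentiable, and $\|F_\delta-F\|\le\delta$ at the points concerned. The conditional expectation of $g_t^Td_t$, given the past, is $\lambda^T[F_\delta(y_t)-F_\delta(y_{t-1})]$. Hence,

$$E\lambda^T[F(y_s)-F(x)]\le-r/(4\kappa^2)+2\delta.$$

Since $\|F(y_s)-F(x)\|\le r/(2\kappa)$, it follows that

$$E\|F(y_s)\|^2\le(1-1/(8\kappa^2))r^2.$$

By (6), keeping $x$ increases the squared residual over that of $y_s$ by at most $r^2/(16\kappa^2)$. This proves the estimate. The last assertion follows from the Markov inequality. □

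## 4. Lower Bound Techniques

**4.1. Deterministic Methods.** We make all observed Jacobians uninformative and thereby reduce every deterministic method to a Krylov method. The minimax step below follows Greenbaum and Gurvits (Ref. 14), and the adaptive choice of a basis follows Nemirovsky (Ref. 15).

**Lemma 4.1.** Let $0<h\le1/2$ and $k\ge1$. There exists a real upper Hessenberg matrix $H$ of order $d>k$ such that the singular values of $(1-t)I+tH$ lie in $[h/4,3/2]$ for all $t\in[0,1]$, and

$$\|Hx-e_1\|\ge\exp(-4ke^{-1/h}),\qquad \forall x\in\operatorname{span}(e_1,\dots,e_k). \tag{7}$$

**Proof.** Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. Let $M$ be the maximum of $|P|$ on the two segments $[-1,1]\pm ih$. The Bernstein inequality states that a polynomial of degree at most $k$ which is bounded by $M$ on $[-1,1]$ is bounded at $\zeta$ by $M(|\zeta|+|\zeta^2-1|^{1/2})^k$. Hence, $|P|\le Me^k$ on the vertical sides of the rectangle $[-1,1]\times[-h,h]$.

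The harmonic function $w=\cosh(x/h)\cos(y/h)$ is positive on the rectangle and is at least $e^{1/h}/4$ on those sides. By the maximum principle,

$$\log|P|\le\log M+4ke^{-1/h}w.$$

At the origin, this gives $M\ge\exp(-4ke^{-1/h})$.

By the minimax theorem, there is a probability measure $\nu$ on $[-1,1]$ such that

$$\int|P(x+ih)|^2\,d\nu(x)\ge\exp(-8ke^{-1/h})$$

for all such $P$. Only finitely many moments are involved, so we may take $\nu$ to have finitely many atoms $x_j$, with weights $\nu_j$. Set

$$A=\bigoplus_j\begin{bmatrix}x_j&-h\\h&x_j\end{bmatrix},\qquad b=\bigoplus_j\begin{bmatrix}\sqrt{\nu_j}\\0\end{bmatrix}.$$

Then, $\|P(A)b\|^2$ equals the above integral. Let $H$ represent $A$ on the Krylov space of $b$ in the Arnoldi basis. This gives (7), and $d>k$ because $P(A)b\ne0$ for all such $P$.

Finally, $A$ is normal, and $|1-t+t(x_j\pm ih)|\in[h/4,3/2]$. For the lower bound, use the real part when $t\le1/4$ and the imaginary part otherwise. The singular value bounds pass to the invariant Krylov space. □

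**Theorem 4.1.** For $\kappa\ge32$ and $0<\tau<1$, we have $N_{\rm det}\ge\frac14e^{\kappa/16}\log(1/\tau)-1$.

**Proof.** Consider a method with $k-1$ calls at $x_1,\dots,x_{k-1}$ and output $x_k$. Take $H$ from Lemma 4.1 with $h=16/\kappa$, and let $n=d+k$.

We construct $Q=[q_1,\dots,q_d]$ with orthonormal columns during the run. Fix a unit vector $q_1$. After $x_j$ is announced, choose $q_{j+1}$ orthogonal to $q_1,\dots,q_j$ and $x_1,\dots,x_j$. Choose the columns remaining at the end orthogonal to all $x_j$. Put

$$A=I+Q(H-I)Q^T.$$

Then, $Q^Tx_j\in\operatorname{span}(e_1,\dots,e_j)$, so $Ax_j$ involves only $q_1,\dots,q_{j+1}$. We answer the call at $x_j$ with the value $Ax_j/2-q_1$ and the Jacobian $I/2$.

Let $Z$ be the set $\{0,x_1,\dots,x_k\}$. Take $\varphi$ from Lemma 2.1, with $\delta\le h/24$ and $\delta$ less than half of every distance between distinct points of $Z$. Define

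$$F(x)=\tfrac12Ax-q_1+\tfrac12\sum_{z\in Z}[1-\varphi(\|x-z\|)](I-A)(x-z).$$

This function agrees with all the answers, and $\|F(0)\|=1$. Its Jacobians lie in the convex set

$$\{\tfrac12[(1-t)I+tA+E]:\ t\in[0,1],\ \|E\|\le h/8\},$$

whose singular values lie in $[1/\kappa,1]$. By (7),

$$\|F(x_k)\|\ge\|HQ^Tx_k/2-e_1\|\ge\exp(-4ke^{-\kappa/16}).$$

The conclusion follows. □

**4.2. Randomized Methods.** A randomized method cannot be misled at isolated points only. Instead, we let the Jacobian disclose a linear system one block at a time.

**Definition 4.1.** A *chain* of length $T$ consists of matrices $M_1,\dots,M_T$ of the same size, partitioned alike into $T\times T$ blocks, and a unit vector $b$ supported in the first row block, such that:

(a) $M_1=\operatorname{diag}(B_1,\dots,B_T)$;

(b) $M_k-M_1$ vanishes outside the blocks $(i,j)$ with $i,j\le k$;

(c) $M_{k+1}$ and $M_k$ have the same $j$th block column for $j<k$.

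For a probability vector $p$, write

$$M(p)=\sum_kp_kM_k,\qquad D_t=\sum_{k>t}p_k,\qquad 0\le t\le T.$$

The chain has *condition* at most $\kappa'$ if there exists $\Lambda>0$ such that

$$\Lambda\|v\|/\kappa'\le\|M(p)^Tv\|\le\Lambda\|v\|,\qquad\forall p,v.$$

Its *residual* is

$$\rho=\min\{\|M_Tx-b\|:\ x_T=0\},$$

where $x_T$ is the last block of $x$.

The next lemma uses random directions in the manner of Ref. 16.

**Lemma 4.2.** Suppose that a chain of length $T$ has condition at most $\kappa'\le\kappa/4$ and residual $\rho>\tau$. Then, $N^*_{\rm ran}\ge T$. If the blocks $B_t$ are square, then $N_{\rm ran}\ge T$.

**Proof.** Rescale the matrices so that $\Lambda=1/2$; this does not change $\rho$. Choose $\delta\in(0,1)$ with

$$16T\delta\le1/\kappa',\qquad(2T+1)\delta<\rho-\tau.$$

Let $\varphi,\sigma$ be given by Lemma 2.1 for $\delta$, and let $\varphi_1,\sigma_1$ be given by it for $\sigma/T$. Put $\hat x_t=\varphi_1(\|x_t\|)x_t$. Then, $\|\hat x-x\|\le\sigma$, and $x\mapsto\hat x$ has Lipschitz constant at most $2$. Define

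$$\bar F(x)=M_1x-b+\sum_{t<T}\varphi(\|\hat x_{\ge t}\|)(M_{t+1}-M_t)x,$$

where $x_{\ge t}$ consists of the blocks $t,\dots,T$.

The coefficients $\varphi(\|\hat x_{\ge t}\|)$ are nonincreasing in $t$, so they are the numbers $D_t$ of some $p$. By Definition 4.1 (c), $\|(M_{t+1}-M_t)x\|\le\|x_{\ge t}\|$. Where $\varphi'(\|\hat x_{\ge t}\|)\ne0$, we have $\|x_{\ge t}\|\le2\|\hat x_{\ge t}\|$. Where $\varphi(\|\hat x_{\ge t}\|)<1$, we have $\|x_{\ge t}\|\le2\delta$. Consequently,

$$\|\nabla\bar F(x)-M(p)\|\le4T\delta,\qquad\|\bar F(x)-(M_Tx-b)\|\le2T\delta. \tag{8}$$

Let $u_1,\dots,u_T$ be independent uniform unit vectors in $R^d$. The unknown is now $X=(X_1,\dots,X_T)$, with the Frobenius norm, where $X_t$ has $d$ rows and as many columns as $B_t$. Set

$$x_t=X_t^Tu_t,\qquad F(X)_t=X_tB_t^T+u_t[\bar F(x)-M_1x]_t^T.$$

Up to fixed orthogonal changes of variables, $F$ is the direct sum of $\bar F$ and $d-1$ copies of $M_1$. By (8), $F$ is $\kappa$-regular.

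Let $F^{(k)}$ be obtained by replacing $\hat x_t$ with zero for all $t\ge k$. By Definition 4.1 (b), $F^{(k)}$ depends only on $u_1,\dots,u_k$. Also, $F=F^{(k)}$ near every $X$ with $\|x_t\|<\sigma_1$ for all $t\ge k$.

Consider a method with $T-1$ calls, and answer its $k$th call using $F^{(k)}$. Denote its call points and its output by $X^{(1)},\dots,X^{(T)}$. Then, $X^{(k)}$ is independent of $u_k,\dots,u_T$. Therefore,

$$E\|x_t^{(k)}\|^2\le(20\kappa)^2/d,\qquad t\ge k.$$

For large $d$, with probability at least $3/4$, all these norms are less than $\sigma_1$. On this event, the run coincides with the run on $F$, and (8) gives

$$\|F(X^{(T)})\|\ge\|\bar F(x^{(T)})\|\ge\rho-(2T+1)\delta>\tau.$$

Hence, for some fixed $u_1,\dots,u_T$, the method succeeds with probability at most $1/4$. □

## 5. Hard Examples

**5.1. Underdetermined Systems.** The first example explains the exponent four.

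**Example 5.1.** Let $s\ge2$ be an integer, and let $\gamma=1/s$, $\beta=(1-\gamma^2)^{1/2}$. In $R^T$, define

$$\lambda_1=e_1,\qquad\lambda_{t+1}=\beta\lambda_t+\gamma e_{t+1},\qquad a_t=\gamma\lambda_t-\beta e_{t+1}.$$

For every $k$, the vectors $a_1,\dots,a_{k-1},\lambda_k$ form an orthonormal basis of $\operatorname{span}(e_1,\dots,e_k)$. Let each row block have one row, and let the $t$th block column of $M_k$ be

$$[a_t,0]\ \text{ if }t<k,\qquad[\lambda_t,e_t]\ \text{ if }t=k,\qquad[0,e_t]\ \text{ if }t>k.$$

With $b=e_1$, this is a chain. We have $\|M_k\|\le\sqrt2$ and

$$\rho=\lambda_T^Te_1=\beta^{T-1}\ge\exp(-(T-1)/s^2).$$

**Lemma 5.1.** The chain of Example 5.1 has condition at most $80\sqrt s$.

**Proof.** Let $\nu=\|M(p)^Tv\|$ and $\ell_t=\lambda_t^Tv$. The entries of $M(p)^Tv$ are

$$\alpha_t=D_ta_t^Tv+p_t\ell_t\qquad\text{and}\qquad(1-D_t)v_t,$$

where the term $D_Ta_T^Tv$ is read as zero. Let $j$ be the first index with $D_j\le1/2$. Then, $\|v_{\ge j}\|\le2\nu$. For $t\ge j$, we have

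$$(p_t+\gamma D_t)\ell_t=\alpha_t+\beta D_tv_{t+1},\qquad|\ell_t-\beta^{t-j}\ell_j|\le2\nu.$$

Sum the first relation over $j\le t\le\min(j+s-1,T)$. The right-hand sides add up to at most $3\nu\sqrt s$ in absolute value. The weights $p_t+\gamma D_t$ add up to at least $D_{j-1}>1/2$, and $\beta^{t-j}\ge1/2$. Hence, $|\ell_j|\le16\nu\sqrt s$.

For $t<j$, the identity $\lambda_t=\beta\lambda_{t+1}+\gamma a_t$ gives

$$(1+\gamma p_t/D_t)\ell_t=\beta\ell_{t+1}+\gamma\alpha_t/D_t.$$

By the Cauchy–Schwarz inequality, $|\ell_t|\le|\ell_j|+2\nu\le18\nu\sqrt s$. Thus, the vector with entries $a_t^Tv=(\alpha_t-p_t\ell_t)/D_t$, $t<j$, has norm at most $38\nu\sqrt s$. Altogether, $\|v\|\le56\nu\sqrt s$. □

**Theorem 5.1.** For large $\kappa$ and $0<\tau<1$, we have $N^*_{\rm ran}\ge c\kappa^4\log(1/\tau)$.

**Proof.** Apply Lemma 4.2 with $s=\lfloor(\kappa/320)^2\rfloor$ and $T=\lceil s^2\log(1/\tau)\rceil$. □

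**5.2. Square Systems.** Example 5.1 depends on having spare columns. For square systems, we nest two Hessenberg systems of order $s$. Each has condition $O(\sqrt s)$, and their lengths multiply. The main task is to prevent their condition numbers from multiplying as well.

Throughout, $s$ is a large even integer and $\gamma=s^{-1/2}$. Set $\omega_1=\gamma$, and $\omega_i=\gamma^2$ for $i\ge2$. For $a\in[0,1]^k$ with $k\le s$, define the matrix $G[a]$ by

$$(G[a]x)_i=(1-a_i)x_i-a_{i-1}x_{i-1}+\omega_iU_i,\qquad U_i=\sum_{l\ge i}a_lx_l,\qquad a_0=0.$$

**Lemma 5.2.** Suppose that $a$ is nonincreasing, and that $a_1=1$ or $a_i=0$ for all $i\ge2$. Then:

(a) $\|x\|+\gamma\|U\|\le C\sqrt s\,\|G[a]x\|$;

(b) if $k\ge2$ and $a_{k-1}>0=a_k$, there exists a positive unit vector $\lambda$ such that $\lambda^TG[a]=\lambda_ke_k^T$, $\lambda_k\ge c\gamma$, and

$$\lambda_k+\sum_{i<k}\lambda_i[i^{-1/2}+(k-i)^{-1/2}]\ge1.$$

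**Proof.** (a) Let $f=G[a]x$ and $u_i=a_ix_i$. Under either hypothesis, $|U_1|\le\sqrt s|f_1|$. On the indices with $a_i>0$, the numbers $r_i=(1-a_i)/a_i$ are nonnegative and nondecreasing; on the others, $U_i=0$. Since $2u_iU_i=U_i^2-U_{i+1}^2+u_i^2$, summation by parts gives

$$\sum_{i\ge2}(1-a_i)x_iU_i\ge0,\qquad 2\sum_{i\ge2}u_{i-1}U_i=U_1^2-\|u\|^2.$$

Therefore,

$$\|u\|^2+2\gamma^2\sum_{i\ge2}U_i^2\le U_1^2+2\sum_{i\ge2}f_iU_i\le s\|f\|^2+\gamma^2\sum_{i\ge2}U_i^2.$$

This bounds $u$ and $\gamma U$. To bound $x$, use $x_i=u_i+u_{i-1}-\omega_iU_i+f_i$.

(b) The first $k-1$ equations for $\lambda$ read

$$\lambda_{i+1}=r_i\lambda_i+\sum_{l\le i}\omega_l\lambda_l. \tag{9}$$

They have a positive solution, which we normalize. The last column of $G[a]$ is $e_k$, and (a) gives $\lambda_k\ge c\gamma$.

By (9), $\lambda_{i+1}\ge\lambda_i$ implies $\lambda_{i+2}\ge\lambda_{i+1}$. Thus, $\lambda$ first decreases and then increases, so that

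$$\lambda_i\le\max\{i^{-1/2},(k-i)^{-1/2}\},\qquad i<k.$$

Insert this bound and $\lambda_k\le1$ into $\sum_i\lambda_i^2=1$. □

We first let the matrix entries depend nonlinearly on the numbers $D_t$, through five switching functions. Let $q=\lceil50\log s\rceil$. For $\mu=1,\dots,5$, let $P_\mu(d)$ be the probability of at least $(2\mu-1)q/10$ successes in $q$ independent trials with success probability $d$. This is a nondecreasing polynomial of degree at most $q$, with

$$P_\mu(0)=0,\qquad P_\mu(1)=1,\qquad P_\mu'\le q.$$

By the Hoeffding inequality, $P_\mu\le1/s$ for $d\le(\mu-1)/5$, and $P_\mu\ge1-1/s$ for $d\ge\mu/5$. Let $\theta_\mu$ be the projection of $(P_\mu-1/s)/(1-2/s)$ onto $[0,1]$. Then, $\theta_\mu$ is nondecreasing, has Lipschitz constant at most $2q$, and satisfies

$$|\theta_\mu-P_\mu|\le1/s,\qquad\theta_{\mu+1}(d)>0\ \Longrightarrow\ \theta_\mu(d)=1. \tag{10}$$

**Example 5.2.** Order the indices $(j,i)$, $1\le j,i\le s$, lexicographically. We call the indices with a fixed $j$ a *segment*. Let $d_{j,i}\in[0,1]$ be nonincreasing, with $d_{j,s}=d_{j+1,1}$. Set

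$$h_0=h_s=0,\qquad h_1=\theta_4(d_{1,s}),\qquad h_j=\theta_5(d_{j,s}),\quad1<j<s.$$

Within segment $j$, we suppress the subscript $j$ and set

$$a_i'=\theta_1(d_i),\qquad a_1=\theta_1(d_1),\qquad a_i=\theta_2(d_i)\ \ (i\ge2),\qquad g_i=\theta_3(d_i).$$

Let $\beta=(1+\gamma^2)^{s-1}\in[1,3]$.

We define a square matrix $L(d)$, which maps the unknowns $(x_{j,i},y_{j,i},z_{j,i})$ to $(X_{j,i},Y_{j,i},Z_{j,i})$. Within each segment, let

$$X_i=(G[a]x)_i,\qquad i\ge2, \tag{11a}$$

$$Y_i=y_i-\sum_{l>i}\gamma(1-\gamma)^{l-i-1}(a'_ly_l+a_lx_l), \tag{11b}$$

$$Z_1=z_1,\qquad Z_i=z_i-g_{i-1}(y_{i-1}+\gamma x_{i-1}),\quad i\ge2. \tag{11c}$$

Associate with segment $j$ the three numbers

$$\xi_j=x_s,\qquad\chi_j=(G[a]x)_1+(1-\gamma\beta)g_sx_s,\qquad\psi_j=\sum_{i\ge2}(d_{i-1}-d_i)(1-g_i)z_i.$$

The segments are coupled by

$$X_{j,1}=\chi_j-h_j\xi_j-h_{j-1}\xi_{j-1}+\omega_j\sum_{l\ge j}h_l\xi_l+\sum_l\Gamma_{jl}\psi_l. \tag{11d}$$

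Here,

$$\Gamma_{jl}=c_0[j^{-1/2}+(l-j)^{-1/2}]/\sqrt{\log s}\quad\text{for }j<l,$$

and $\Gamma_{jl}=0$ otherwise. The small absolute constant $c_0$ is fixed below. Each column $\Gamma_l$ has norm at most $3c_0$.

The rows (11a) form the inner system, and the rows (11d) form the outer one. The unknowns $y$ and $z$ carry the value $(G[a]x)_1$ to the place where $d$ decreases. From there, $\Gamma$ feeds it to the nearly singular direction of the outer system.

**Lemma 5.3.** There exists $K\le C\sqrt s(\log s)^{3/2}$, $K\ge1$, such that $\|L(d)^{-1}\|\le K$ for all such $d$. Moreover, let $b$ be the unit vector of the row $X_{1,1}$. Then, for $d\equiv1$, every $w=(x,y,z)$, and every real $\alpha$,

$$|\alpha|\le|\xi_s|+C\|L(1)w-\alpha b\|. \tag{12}$$

**Proof.** Let $\nu=\|L(d)w\|$. Let $\nu_j$ be the norm of the outputs (11a)–(11c) in segment $j$, and let $\pi_j=d_{j,1}-d_{j,s}$. The constants in Step 1 do not depend on $c_0$.

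*Step 1. One segment.* By (10), the vector $a$ satisfies the hypotheses of Lemma 5.2. If $a_i=1$, then (11a) gives $U_{l-1}=(1+\gamma^2)U_l-X_l$ for $2\le l\le i$. Hence,

$$\gamma U_i=(1+\gamma^2)^{1-i}\gamma U_1+O(\nu_j),\qquad\gamma U_1=(G[a]x)_1. \tag{13}$$

Next, let $\eta_i=y_i-Y_i-\gamma U_{i+1}$, so that $\eta_s=0$. By (10), $(1-a_i')U_{i+1}=0$. Therefore, (11b) gives

$$\eta_{i-1}=[1-\gamma(1-a_i')]\eta_i+\gamma a_i'Y_i.$$

It follows that $|\eta_i|\le\gamma\sum_l|Y_l|\le\nu_j$, and so

$$y_i=\gamma U_{i+1}+O(\nu_j). \tag{14}$$

Define $\zeta_j=\gamma\beta\xi_j$ if $g_s>0$, and $\zeta_j=(G[a]x)_1$ otherwise. If $g_s>0$, then $a\equiv1$, and (13) applies with $i=s$. Thus, $(G[a]x)_1=\zeta_j+O(\nu_j)$ in both cases. Let $w_j$ denote the unknowns of the segment. Lemma 5.2 (a), (14), and (11c) yield

$$\|w_j\|\le C\sqrt s\,(|\zeta_j|+\nu_j). \tag{15}$$

Furthermore,

$$\chi_j=\sigma_j\zeta_j+O(\nu_j),\qquad\sigma_j=1+(1-\gamma\beta)g_s/(\gamma\beta)\ge1. \tag{16}$$

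If $g_i>0$, then $a_i=1$, and (13), (14) give

$$y_i+\gamma x_i=(1+\gamma^2)^{1-i}\zeta_j+O(\nu_j).$$

Substituting into (11c), we obtain

$$\psi_j=W_j\zeta_j+O(\pi_j\nu_j), \tag{17}$$

where

$$W_j=\sum_{i<s}(d_i-d_{i+1})g_i(1-g_{i+1})(1+\gamma^2)^{1-i}\in[0,\pi_j].$$

Two cases will be needed. If $g_s=1$, then

$$\psi_j=0,\qquad\chi_j=\xi_j+O(\nu_j). \tag{18}$$

If $g_1=1$ and $g_s\le1/2$, then the Lipschitz bound on $\theta_3$ gives

$$W_j\ge\frac1{6q}\sum_{i<s}(g_i-g_{i+1})g_i(1-g_{i+1})\ge\frac1{6q}\int_{1/2}^1t(1-t)\,dt=\frac1{72q}. \tag{19}$$

*Step 2. Late segments.* Let $k\ge1$ be the first index with $h_k=0$, and let $\Psi=\sum_{l>k}\psi_l\Gamma_l$. For $j>k$, (11d) reads $X_{j,1}=\chi_j+\Psi_j$. By (16),

$$|\zeta_j|\le|X_{j,1}|+|\Psi_j|+C\nu_j,\qquad j>k.$$

Since $\sum_l\pi_l\le1$, (17) gives $\|\Psi\|\le Cc_0(\nu+\|\Psi\|)$. Fix $c_0\le1/3$ so that $Cc_0\le1/2$. Then,

$$\|\Psi\|\le\nu,\qquad\|(\zeta_j)_{j>k}\|\le C\nu. \tag{20}$$

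*Step 3. Early segments.* For $j<k$, we have $h_j>0$, so $g_{j,s}=1$ and (18) holds. By (16)–(18) and (20), the first $k$ rows of (11d) become

$$G[h_1,\dots,h_k](\xi_1,\dots,\xi_{k-1},\sigma_k\zeta_k)^T+W_k\zeta_k\Gamma_k=O(\nu). \tag{21}$$

By (10), Lemma 5.2 applies to $(h_1,\dots,h_k)$.

If $k=1$, then $|\zeta_1|\le C\nu$. If $k\ge2$, multiply (21) by the vector $\lambda$ of Lemma 5.2 (b) to get

$$(\sigma_k\lambda_k+W_k\lambda^T\Gamma_k)|\zeta_k|\le C\nu.$$

If $g_{k,s}>1/2$, then $\sigma_k\ge c/\gamma$, and the factor in parentheses is at least $c$. Otherwise, (19) applies, because $g_{k,1}=g_{k-1,s}=1$. By Lemma 5.2 (b), the factor is then at least $c/(q\sqrt{\log s})$. In every case,

$$|\zeta_k|\le C(\log s)^{3/2}\nu.$$

Now, apply Lemma 5.2 (a) to (21). Since $\zeta_j=\gamma\beta\xi_j$ for $j<k$,

$$\|(\zeta_j)_{j<k}\|\le C(\nu+|\zeta_k|).$$

Together with (15) and (20), this proves the bound on $L(d)^{-1}$.

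*Step 4. Proof of (12).* Let $f=L(1)w-\alpha b$. Now, (18) holds in all segments, so

$$G[1,\dots,1,0]\,\xi=\alpha e_1+O(\|f\|).$$

The solution of (9) with $\lambda_1=1$ has $\lambda_{i+1}=\gamma(1+\gamma^2)^{i-1}\le3\gamma$, and its norm is at most $4$. Multiplying by it gives $\lambda_s\xi_s=\alpha+O(\|f\|)$. The proof is complete. □

It remains to concatenate copies of this system and to make its entries affine in $p$.

**Lemma 5.4.** For every large even $s$ and every integer $R\ge1$, there exists a chain with square blocks $B_t$, length $T=Rs^2/2+1$, condition at most $C\sqrt s(\log s)^5$, and residual at least $c_1s^{1-R}$. Here, $c_1\in(0,1)$ is an absolute constant.

**Proof.** *Step 1. Concatenation.* Take $R$ copies of Example 5.2, and number their indices consecutively by $\iota=1,\dots,Rs^2$. Assign the index $\iota$ to the block $t(\iota)=\lfloor\iota/2\rfloor+1$. Given $p$, set $d_\iota=D_{t(\iota)}$. Since $s$ is even, the requirement $d_{j,s}=d_{j+1,1}$ holds.

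From the row $X_{1,1}$ of each copy after the first, subtract $\theta_1(d_{s,s})\xi_s/(2K)$, formed from the preceding copy. Call the resulting matrix $\mathcal L(d)$. Lemma 5.3 and a Neumann series give $\|\mathcal L(d)^{-1}\|\le2K$.

Let $b$ be the unit vector of the first row $X_{1,1}$. Suppose that $w$ vanishes in block $T$, which consists of the last index, and let $f=\mathcal L(1)w-b$. Put $\alpha_1=1$ and $\alpha_{i+1}=\xi_s^{(i)}/(2K)$, where the superscript refers to the copy. By (12),

$$|\alpha_i|\le2K|\alpha_{i+1}|+C\|f\|,\qquad\alpha_{R+1}=0.$$

Since $2K\le s$ for large $s$, we obtain

$$\|\mathcal L(1)w-b\|\ge cs^{1-R}. \tag{22}$$

*Step 2. Polynomial entries.* Let $\mathbf D$ and $\mathbf p$ be the diagonal matrices with entries $D_t$ and $p_t$ in block $t$. Inspection of (11) shows that

$$\mathcal L(d)=I+\sum_{\mu=1}^5A_\mu\theta_\mu(\mathbf D)+A_6\,\mathbf p\,[I-\theta_3(\mathbf D)], \tag{23}$$

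where the matrices $A_\mu$ do not depend on $p$ and have the following properties.

For $\mu\le5$, $A_\mu$ maps block $t$ into blocks at most $t+1$. Also, $\|A_\mu\|\le C$, because it is built from a bounded number of shifts and of sums with the weights $\omega_i$ or $\gamma(1-\gamma)^l$.

The matrix $A_6$ represents the terms $\Gamma_{jl}\psi_l$. Indeed, $d_{\iota-1}-d_\iota$ equals $p_{t(\iota)}$ for even $\iota$ and vanishes for odd $\iota$. Thus, $A_6$ has at most one nonzero column per block, of norm at most one, and it maps block $t$ into blocks at most $t$. In particular, $\|A_6\mathbf p\|\le1$.

Let $\mathcal L_P$ be given by (23) with $P_\mu$ in place of $\theta_\mu$. By (10), $\|\mathcal L_P-\mathcal L\|\le C/s$. Hence, $\|\mathcal L_P^{-1}\|\le4K$ for large $s$.

*Step 3. Affine entries.* Let $\mathsf T_l$ be the Chebyshev polynomials, and expand

$$P_\mu(d)/d=\sum_{l=0}^q\alpha_{\mu l}\mathsf T_l(2d-1),\qquad1-P_3(d)=\sum_{l=0}^q\alpha_{6l}\mathsf T_l(2d-1).$$

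These polynomials are bounded by $q$ on $[0,1]$. By the Parseval identity, each coefficient vector has norm at most $2q$.

Introduce the unknowns $\tilde w=(w^0,\dots,w^q)$, each partitioned like $w$. Define $M(p)\tilde w=(f,q^3g^1,\dots,q^3g^q)$ by

$$f=w^0+\sum_{\mu=1}^5A_\mu\mathbf D\sum_l\alpha_{\mu l}w^l+A_6\,\mathbf p\sum_l\alpha_{6l}w^l,$$

$$g^1=w^1-(2\mathbf D-I)w^0,\qquad g^{l+1}=w^{l+1}-2(2\mathbf D-I)w^l+w^{l-1}.$$

Block $t$ now collects the $t$th blocks of all the components, and $b$ is extended by zeros.

The matrix $M(p)$ is affine in $p$, and $\|M(p)\|\le Cq^3$. Its $t$th block column depends only on $(D_t,p_t)$. In $M_k=M(e_k)$, this pair equals $(1,0)$ for $t<k$, $(0,1)$ for $t=k$, and $(0,0)$ for $t>k$. In these three cases, the column reaches only blocks at most $t+1$, only blocks at most $t$, and only block $t$, respectively. Hence, $M_1,\dots,M_T$ form a chain with square blocks.

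The errors $w^l-\mathsf T_l(2\mathbf D-I)w^0$ solve the Chebyshev recurrence with right-hand side $g$. Its fundamental solutions are the Chebyshev polynomials of the second kind of degree less than $q$, which are bounded by $q$ on $[-1,1]$. Therefore, the errors have total norm at most $q^2\|g\|$, and

$$\|\mathcal L_Pw^0-f\|\le Cq^3\|g\|. \tag{24}$$

It follows that $\|w^0\|\le CK\|M(p)\tilde w\|$, and then that

$$\|\tilde w\|\le CK\sqrt q\,\|M(p)\tilde w\|.$$

The condition of the chain is thus at most $CKq^{7/2}\le C\sqrt s(\log s)^5$.

Finally, let $p=e_T$, and let $\tilde w$ vanish in block $T$. Then, $\mathcal L_Pw^0=\mathcal L(1)w^0$. By (24),

$$\|\mathcal L(1)w^0-b\|\le C\|M_T\tilde w-b\|,$$

and (22) gives the bound on the residual. □

**Theorem 5.2.** For large $\kappa$ and $0<\tau\le c_1^2$, we have $N_{\rm ran}\ge c\kappa^4(\log\kappa)^{-21}\log(1/\tau)$.

**Proof.** Choose an even $s$ of order $\kappa^2/(\log\kappa)^{10}$, so that the condition in Lemma 5.4 is at most $\kappa/4$. Let

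$$R=\lceil\log(1/\tau)/(2\log s)\rceil.$$

The residual of the chain exceeds $c_1\sqrt\tau\ge\tau$. By Lemma 4.2,

$$N_{\rm ran}\ge Rs^2/2\ge s^2\log(1/\tau)/(4\log s).$$

This proves the theorem and completes the proof of Theorem 2.1. □

**Remark 5.1.** The lower bounds concern high dimensions. The dimension in Theorem 4.1 is proportional to the number of calls, while that in Lemma 4.2 is exponentially large. We have not determined the complexity for fixed $n$, the best constant in the exponent of Theorem 2.1 (a), or whether the logarithmic factor in Theorem 2.1 (b) can be removed.
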